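# An Order-Sharp Convergence Region for the Proximal Linearization-based Decentralized Method with Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal linearization-based decentralized method (PLDM) of Yang, Hu and Spanos handles coupled nonlinear constraints through slack variables with a large weight $M$. We determine how its constant penalty factor $\rho$ and proximal weight $c$ must scale with $M$. Suppose that the data are smooth, each agent's constraints are regular, and the start is feasible with zero multipliers. If the slack step is damped enough, then in the region $M^{\gamma}(1+M/c)\lesssim\rho\lesssim c$ the multipliers stay bounded, all limit points are critical, and the iterates converge for semialgebraic data. One may always take $\gamma=1/2$. If the agents' constraints have contact order at most $p\ge2$, one may take $\gamma=(p-1)/(2p-1)$. Polynomial examples with two agents show that the region is sharp up to constant factors, in general and for every even $p$. Outside a constant-factor enlargement of it, the only critical point of the relaxed example is linearly unstable. Apart from countably many $c$ for each $M$ and $\rho$, almost every initialization then fails to converge.

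**Index Terms:** decentralized optimization, coupled nonlinear constraints, slack relaxation, penalty factor, lower bound.

## I. Introduction

Networked control problems, such as optimal power flow and multi-zone HVAC control, couple neighboring agents through nonlinear equations. Giving each agent copies of its neighbors' variables makes these equations local, but the resulting constraints lack the regularity used in the analysis of multiplier methods. A standard repair adds a slack $Y$ to the consensus constraints and charges $M\|Y\|^2$ for it. Accuracy requires a large $M$, and the step sizes shrink as $M$ grows. This paper asks how fast they have to shrink.

### A. Related Works

The relevant results fall into three groups: *(i)* slack relaxations, *(ii)* tightness results, and *(iii)* Lyapunov constructions.

Jiang et al. [2] take both the slack weight and the ADMM penalty of order $\epsilon^{-2}$ and obtain $O(\epsilon^{-4})$ iterations. The two-level method of Sun and Sun [3] also keeps its inner penalty proportional to the slack weight. The PLDM [1] replaces nonlinear subproblems by proximal linearization. Its analysis follows [4] in assuming bounded multipliers, and its step-size condition implies $\rho>2c>4M$. Thus all three analyses use a penalty of order at least $M$.

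Themelis and Patrinos [5] show that an ADMM penalty of the order of the smooth term's curvature is necessary when the other term is an arbitrary nonconvex function. For a slack relaxation, that curvature is $2M$. Their result does not decide what is necessary for smooth, regular local constraints.

Adding a squared speed to a saddle function goes back to Brayton and Moser [6]. Discrete versions for linear constraints appear in [7], [8], and the underlying estimate for successive ADMM differences appears in [9]. The closest to ours is [8], whose sufficient condition bounds the product of a dual discount and a proximal weight from below. We borrow this form of Lyapunov function. With nonlinear constraints, however, the curvature to be dominated depends on the multipliers, so their size must be controlled along the whole trajectory.

### B. Our Contributions

We study the PLDM as given in [1], together with the variant that leaves the slack cost unlinearized. All parameters are constant and $M$ is large.

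- For smooth problems with regular local constraints and a feasible start, we prove a convergence theorem in which $\rho$ is far smaller than $M$ (**Theorem 1**). The multipliers are proved to be $O(M^\gamma)$. The exponent is governed by a Łojasiewicz inequality for the disagreement between the agents.
- We construct two-agent examples that match this region up to constant factors (**Theorem 2**). For even $p$, one fixed instance serves for all large $M$.
- Under the same assumptions, the unlinearized variant reaches an $\epsilon$-critical point in $O(\epsilon^{-7/2+1/p})$ iterations (**Corollary 1**).

The two theorems give the following smallest admissible orders.

| Contact order | Smallest $\rho$ | Smallest $c$, slack linearized | Smallest $c$, slack not linearized |
|---|---|---|---|
| $2$ | $M^{1/3}$ | $M$ | $M^{2/3}$ |
| even $p$ | $M^{\gamma}$ | $M$ | $M^{(1+\gamma)/2}$ |
| unrestricted | $M^{1/2}$ | $M$ | $M^{3/4}$ |

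Section II states the problem and Section III recalls the method. Section IV proves convergence, Section V gives the example, and Section VI concludes.

## II. The Problem and Main Notations

### A. Notations

Norms are Euclidean, or the induced operator norms. For the compact convex set $\mathcal C$ defined below, $P$ is the projection onto $\mathcal C$, $d(X)=\|X-P(X)\|$, and $N_{\mathcal C}$ is the normal cone. The letter $C$ denotes constants that depend only on the class constant $L$, and $C_B$ may also depend on a number $B$. Their values may change between occurrences.

### B. The Problem

As in [1], we consider
$$\min\ \sum_{i=1}^N \big(f_i(x_i)+\phi_i(x_{\mathcal N_i})\big)\quad\text{s.t.}\quad h_i(x_{\mathcal N_i})=0,\ \ x_i\in\mathcal X_i\quad\forall i. \tag{1}$$
Here $\mathcal N_i$ consists of Agent $i$ and its neighbors, and each $\mathcal X_i$ is compact and convex.

### C. Problem Reformulation

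Agent $i$ holds a copy $X_i$ of $x_{\mathcal N_i}$. Let $X=(X_i)_i$, let $F(X)$ be the sum of the local costs evaluated at these copies, and let $h(X)=(h_i(X_i))_i$, with Jacobian $J(X)$. Let $\mathcal C$ be the set of consistent copies of points of $\prod_i\mathcal X_i$. The relaxation of [1], with a common weight $M$, is
$$\min\ F(X)+M\|Y\|^2\quad\text{s.t.}\quad h(X)=0,\quad X+Y=z,\quad z\in\mathcal C. \tag{2}$$
Its critical points $W=(X,Y,\lambda,\mu)$ are the solutions of
$$h(X)=0,\qquad \nabla F(X)+J(X)^T\lambda+\mu=0,\qquad \mu=-2MY=2M(X-P(X)). \tag{3}$$

Fix $L\ge2$ and $p\in[2,\infty]$. Put $\mathcal D=\{X:d(X)\le1\}$ and $\mathcal R=\{X:d(X)\le1/L,\ \|h(X)\|\le1/L\}$. The class $\mathcal P(L,p)$ consists of the feasible problems with $F,h\in C^1$ that satisfy the following assumptions.

- *(H1)* On $\mathcal D$, $\nabla F$ and $J$ are bounded by $L$ and are $L$-Lipschitz. Moreover, $\max_{\mathcal D}F-\min_{\mathcal D}F\le L$.
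- *(H2)* $\|J(X)^T\lambda\|\ge\|\lambda\|/L$ for all $X\in\mathcal R$ and all $\lambda$.
- *(H3)* (**Contact order at most $p$**) If $p<\infty$, then for all $X\in\mathcal R$ with $h(X)=0$ and all $\lambda$,
$$\|X-P(X)+J(X)^T\lambda\|\ge d(X)^{2-1/p}/L.$$
For $p=\infty$, nothing is required.

**Remark 1.** Since $J$ is block diagonal, (H2) concerns each agent separately, like Assumption (A5) of [1]. The joint constraints of (1) may be degenerate. Assumption (H3) is a Łojasiewicz inequality for $d^2$ on $\{h=0\}$. Related conditions are used for alternating projections [10].

Throughout, with $1/\infty=0$, we set
$$\gamma=\frac{1-1/p}{2-1/p}\in\Big[\frac13,\frac12\Big],\qquad \ell=M^\gamma,\qquad\text{so that}\quad(\ell/M)^{2-1/p}=1/M.$$

## III. Proximal Linearization-Based Decentralized Method

With $r=X+Y-z$, the augmented Lagrangian of (2) is
$$\mathbb L=F(X)+M\|Y\|^2+\langle\lambda,h(X)\rangle+\frac\rho2\|h(X)\|^2+\langle\mu,r\rangle+\frac\rho2\|r\|^2.$$

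*Primal update:* The method first minimizes $\mathbb L$ over $z\in\mathcal C$. It then linearizes the first four terms, adds $\frac c2\|X-X^k\|^2+\frac b2\|Y-Y^k\|^2$, and minimizes over $(X,Y)$.

*Dual update:* Both multipliers take a step of size $\rho$.

**Algorithm 1 (PLDM).** Given $W^0$ and $\rho,c,b>0$, put $\hat\lambda^k=\lambda^k+\rho h(X^k)$ and determine $W^{k+1}$ from
$$z^{k+1}=P(X^k+Y^k+\mu^k/\rho), \tag{4a}$$
$$\nabla F(X^k)+J(X^k)^T\hat\lambda^k+\mu^{k+1}+c(X^{k+1}-X^k)=0, \tag{4b}$$
$$2MY^k+\mu^{k+1}+b(Y^{k+1}-Y^k)=0, \tag{4c}$$
$$\lambda^{k+1}=\lambda^k+\rho h(X^{k+1}),\qquad \mu^{k+1}=\mu^k+\rho(X^{k+1}+Y^{k+1}-z^{k+1}). \tag{4d}$$

We always take $b\in\{c,2M\}$. The choice $b=c$ is the iteration of [1] with constant parameters, without its adaptive step. The choice $b=2M$ amounts to leaving $M\|Y\|^2$ unlinearized, at the same cost per iteration. The map $W^k\mapsto W^{k+1}$ is continuous, and its fixed points are exactly the solutions of (3).

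## IV. Performance and Convergence Analysis of PLDM

### A. Definitions and Lemmas

**Lemma 1** (**Uniform KŁ property**, [11, Theorem 3 and Lemma 6]). Let $\Psi$ be proper, lower semicontinuous and semialgebraic, with a constant finite value $\Psi_*$ on a compact set $\Omega$. Then there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi'>0$ on $(0,\eta)$, such that
$$\varphi'(\Psi(\Theta)-\Psi_*)\operatorname{dist}(0,\partial\Psi(\Theta))\ge1$$
whenever $\operatorname{dist}(\Theta,\Omega)<\eta$ and $0<\Psi(\Theta)-\Psi_*<\eta$.

**Definition 1** (**Feasible start**). A feasible start is a state $W^0=(X^0,0,0,0)$ with $X^0\in\mathcal C$ and $h(X^0)=0$.

**Definition 2** (**$\epsilon$-critical point**). A pair $(X,z)$ with $z\in\mathcal C$ is $\epsilon$-critical if, for some $\lambda$ and $\nu\in N_{\mathcal C}(z)$, each of $\|\nabla F(X)+J(X)^T\lambda+\nu\|$, $\|h(X)\|$ and $\|X-z\|$ is at most $\epsilon$.

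### B. PLDM Convergence

For a large constant $\kappa$, this section assumes
$$M\ge\kappa,\qquad b\ge2M,\qquad \kappa M^\gamma\Big(1+\frac Mc\Big)\le\rho\le\frac c\kappa. \tag{5}$$
Put
$$b_0=b-2M,\qquad \tau=\frac{M+c}{\rho},\qquad \omega=\frac{c}{\sqrt\kappa\,\ell},\qquad \mathcal E=\frac{\ell^2}M.$$
From (5) and $M^{1/3}\le\ell\le M^{1/2}$ we obtain $0\le b_0\le c$, $1/M\le\mathcal E\le1$, and
$$\omega\ge\sqrt\kappa\,\tau\ge\sqrt\kappa,\qquad \frac c\omega\le M,\qquad \frac\omega c\le\frac{\mathcal E}{\sqrt\kappa},\qquad \ell\le\frac\rho\kappa\le\frac c{\kappa^2}. \tag{6}$$

Write $u^k=X^k-X^{k-1}$, $v^k=Y^k-Y^{k-1}$, $S^k=u^k+v^k$, $h^k=h(X^k)$ and $r^k=X^k+Y^k-z^k$. For $k\ge1$, (4) gives
$$\nu^k:=\mu^k-\rho S^k\in N_{\mathcal C}(z^k),\qquad \mu^k=-2MY^k-b_0v^k. \tag{7}$$
Let $\mathbb L_k$ be the value of $\mathbb L$ at iterate $k$, and define
$$K_k=\frac c2\|u^k\|^2+\frac{b_0}2\|v^k\|^2+\frac\rho2\big(\|S^k\|^2+\|r^k\|^2+\|h^k\|^2\big),$$
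$$V_k=\mathbb L_k+\omega K_k+\frac c8\|u^k\|^2,\qquad G_k=V_k-F(X^k),\qquad U_k=M\|Y^k\|^2+\omega K_k.$$

For $B\ge1$, we call iteration $k\ge0$ *$B$-good* if
$$\max\big\{\|\hat\lambda^k\|,\ c\|u^{k+1}\|,\ Md(X^k),\ M\|h^k\|\big\}\le B\ell.$$
When $\kappa$ is large in terms of $L$ and $B$, this implies $X^k\in\mathcal R$ and $X^{k+1}\in\mathcal D$.

**Proposition 1.** If iterations $k-1$ and $k$ are $B$-good and $\kappa$ is large in terms of $L$ and $B$, then $V_{k+1}\le V_k-K_{k+1}/32$.

*Proof:* See Appendix A-A.

**Proposition 2.** Let $k\ge1$, $X^{k-1}\in\mathcal R$ and $X^k\in\mathcal D$, and let $\kappa$ be large in terms of $L$. There is $C_1=C_1(L)$ such that:

*(a)* $\frac12U_k-\mathcal E\le G_k\le2U_k+\mathcal E$.

*(b)* If $G_k\le A\mathcal E$ with $A\ge1$, then iteration $k$ is $C_1\sqrt A$-good, and
$$\|\lambda^k\|+\|\mu^k\|+M\big(\|Y^k\|+\|r^k\|+\|u^k\|\big)\le C_1\sqrt A\,\ell.$$

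*Proof:* See Appendix A-B.

**Proposition 3.** Let $p<\infty$, let iteration $k-1$ be $B$-good, and let $\kappa$ be large in terms of $L$ and $B$. If $cK_k\le2^{11}L^2$, then $U_k\le C_2\mathcal E$, where $C_2=C_2(L)$ is independent of $B$.

*Proof:* See Appendix A-C.

**Remark 2.** Descent of $V_k$ alone gives multipliers of order $\sqrt M$. The smaller order $M^\gamma$ comes from $G_k$. This quantity can increase only during a slow iteration, and Proposition 3 shows that slow iterations occur only where it is already small.

**Theorem 1** (**Convergence**). For every $L$ there are $\kappa$ and $C$ with the following property. Take $p\in[2,\infty]$, a problem in $\mathcal P(L,p)$, and parameters satisfying (5). Then every feasible start has a neighborhood, possibly depending on the problem and the parameters, such that for all $W^0$ in it:

*(i)* $\|\lambda^k\|+\|\mu^k\|\le CM^\gamma$ and $\|h^k\|+\|X^k-z^{k+1}\|\le CM^{\gamma-1}$ for all $k\ge1$.

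*(ii)* The sequence $(W^k)$ is bounded, its limit points are critical points of (2), and
$$\sum_{k\ge1}\|\nabla F(X^k)+J(X^k)^T\hat\lambda^k+\nu^{k+1}\|^2\le Cc.$$

*(iii)* If $F$, $h$ and $\mathcal C$ are semialgebraic, then $(W^k)$ converges.

*Proof.* Set $A=\max\{L+2,\,2C_2+1\}$ and $B=\max\{L+1,\,C_1\sqrt A\}$. Then choose $\kappa$ large.

At a feasible start, $z^1=X^0$, $r^1=S^1$ and $\mu^1=\rho r^1$. Multiplying (4b) by $u^1$ and (4c) by $v^1$ gives
$$c\|u^1\|^2+b\|v^1\|^2+\rho\|r^1\|^2\le L\|u^1\|.$$
Hence $c\|u^1\|\le L$ and $U_1\le C\omega/c\le C\mathcal E/\sqrt\kappa$. Thus iteration $0$ is $B$-good with strict inequality, and $G_1<2\mathcal E$ by Proposition 2(a). Both facts persist for nearby $W^0$.

We show by induction that $G_k\le A\mathcal E$ for all $k\ge1$. Suppose this holds up to $k$. Applying Proposition 2(b) successively, iterations $0,\dots,k$ are $B$-good. So Proposition 1 applies at $1,\dots,k$.

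If $p=\infty$, then $\mathcal E=1$ and $G_{k+1}\le V_1-F(X^{k+1})\le L+2\le A$. If $p<\infty$, then
$$G_{k+1}\le G_k+L\|u^{k+1}\|-\frac{K_{k+1}}{32}\le G_k+L\sqrt{\frac{2K_{k+1}}c}-\frac{K_{k+1}}{32}.$$
Therefore $G_{k+1}\le G_k$ unless $cK_{k+1}\le2^{11}L^2$. In the latter case, Propositions 3 and 2(a) give $G_{k+1}\le(2C_2+1)\mathcal E$. This completes the induction.

Part (i) and boundedness follow from Proposition 2(b) and $X^k-z^{k+1}=r^{k+1}-Y^{k+1}-u^{k+1}$.

Since $V_k\ge\min_{\mathcal D}F-1$, Proposition 1 gives $\sum_{k\ge2}K_k\le32(L+3)$. The vector in (ii) equals $-cu^{k+1}-\rho S^{k+1}$, so its squared norm is at most $8cK_{k+1}$. In the rest of the proof, constants may depend on the parameters. We have $\|W^k-W^{k-1}\|=O(\sqrt{K_k})\to0$, so limit points are fixed points. This proves (ii).

For (iii), regard the formula for $V_k$, plus the indicator of $z\in\mathcal C$, as a function $\Psi$ of $\Theta=(X,Y,z,\lambda,\mu,u,v)$. It is semialgebraic and equals $V_\infty=\lim V_k$ on the compact set of limit points of $(\Theta^k)$. Up to terms $O(\sqrt{K_k})$, one subgradient at $\Theta^k$ has $(X,Y,z)$-components
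$$\nabla F(X^k)+J(X^k)^T\lambda^k+\mu^k,\qquad 2MY^k+\mu^k,\qquad \nu^k-\mu^k,$$
and zero remaining components. These three are also $O(\sqrt{K_k})$, by (4b), (7) and $\lambda^k-\hat\lambda^{k-1}=\rho(h^k-h^{k-1})$.

If $V_k=V_\infty$ for some $k$, the sequence is eventually constant. Otherwise put $\varphi_k=\varphi(V_k-V_\infty)$. Lemma 1 and concavity give $K_{k+1}\le C'\sqrt{K_k}\,(\varphi_k-\varphi_{k+1})$ for large $k$. Hence
$$2\sqrt{K_{k+1}}\le\sqrt{K_k}+C'(\varphi_k-\varphi_{k+1}).$$
Summing shows $\sum_k\sqrt{K_k}<\infty$, so $(W^k)$ converges. ∎

### C. Convergence Rate

**Corollary 1.** On $\mathcal P(L,p)$, from a feasible start and with suitable parameters, Algorithm 1 produces an $\epsilon$-critical point within $O(\epsilon^{-4+1/p})$ iterations if $b=c$, and within $O(\epsilon^{-7/2+1/p})$ iterations if $b=2M$.

*Proof.* Take $M=(C/\epsilon)^{2-1/p}$, with $\epsilon$ small enough that $M\ge\kappa^4$. By Theorem 1(i) and (ii), some pair $(X^k,z^{k+1})$ with $k=O(c/\epsilon^2)$ is $\epsilon$-critical. For $b=c$, take $c=2M$ and $\rho=2\kappa\ell$. For $b=2M$, take $\rho=2\sqrt{M\ell}$ and $c=\kappa\rho=O(\epsilon^{-3/2+1/p})$. Both choices satisfy (5). ∎

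## V. A Two-Agent Example

### A. The Example

The two agents are neighbors. Agent 1 owns $y=(t,q,\xi)\in[-1,1]^3$, and Agent 2 owns $w\in[-1,1]^2$, where $\mathbb R^2$ is identified with $\mathbb C$. For an integer $m\ge1$ and $\sigma\in(0,1]$, let
$$\begin{gathered}\Gamma(y)=(\sigma t^m+\mathrm iq)^2-\xi^2,\qquad f_1=f_2=0,\qquad \phi_1=\phi_2=-t,\\ h_1=(\Gamma(y)-w,\ 2\xi),\qquad h_2=(\Gamma(y)+w,\ 2\xi).\end{gathered} \tag{8}$$
The origin is feasible. We use two settings.

- For even $p$, take $m=p/2$ and $\sigma=1$. This instance is independent of $M$.
- For $p=\infty$, take $m=1$ and $\sigma=(2/M)^{1/4}$. This instance is quadratic and depends on $M$.

In this section $M\ge M_0$, where $M_0$ is large in terms of $m$. Condition (5) is no longer assumed.

**Proposition 4.** Problem (8) belongs to $\mathcal P(L,p)$ for some $L=L(m)$. Its relaxation has exactly one critical point $W^*$. With $t_*=(4mM\sigma^4)^{-1/(4m-1)}$ and $\ell_*=4M\sigma^2t_*^{2m}$, the copies and multipliers at $W^*$ are
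$$y_1=y_2=(t_*,0,0),\qquad w_1=-w_2=\frac{\ell_*}{4M},\qquad \lambda_1=\lambda_2=\Big(\frac{\ell_*}2,0\Big)\in\mathbb C\times\mathbb R.$$
Moreover, $t_*<1$ and $M^\gamma/m\le\ell_*\le4M^\gamma$.

*Proof:* See Appendix B-A.

**Remark 3.** The relaxation is coercive and its constraints are regular, so $W^*$ gives its global minimizer. This point attains the orders of both bounds in Theorem 1(i).

### B. The Lower Bound

**Proposition 5.** The iteration map is smooth near $W^*$. If its derivative at $W^*$ has no eigenvalue of modulus greater than one, then
$$b>\frac M2,\qquad \frac{\ell_*}{48}\Big(1+\frac Mc\Big)\le\rho\le c.$$

*Proof:* See Appendix B-B.

**Remark 4.** The cost pulls the two copies of $w$ apart. The resulting multiplier creates curvature $-\ell_*$ in $q$ and $\xi$. The direction $q$ forces $\rho c\gtrsim M\ell_*$, and the direction $\xi$ supplies the remaining conditions.

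**Proposition 6.** For each $M$, $\rho$ and each of the two variants, there is a countable set $\Sigma$ with the following property. If $c\notin\Sigma$ and the derivative at $W^*$ has an eigenvalue of modulus greater than one, then the initial states from which $(W^k)$ converges form a Lebesgue null set.

*Proof:* See Appendix B-C.

**Theorem 2** (**Lower bound**). Let $p$ be an even integer or $\infty$, let $M\ge M_0$, and let $b\in\{c,2M\}$. Suppose that at least one of the inequalities
$$b>\frac M2,\qquad \frac{M^\gamma}{48m}\Big(1+\frac Mc\Big)\le\rho\le c \tag{9}$$
fails. Then, on the polynomial problem (8) in $\mathcal P(L,p)$, the only fixed point of Algorithm 1 is linearly unstable. Unless $c$ lies in a countable set determined by $M$ and $\rho$, the sequence $(W^k)$ fails to converge for almost every $W^0$.

*Proof.* Proposition 4 gives class membership, uniqueness and $\ell_*\ge M^\gamma/m$. Proposition 5 then gives instability, and Proposition 6 gives the last claim. ∎

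Theorem 1 gives convergence on an open set of initial states, so (5) and (9) determine the same region up to constant factors.

**Remark 5.** Condition (a) of [1] implies $c>2M$ and $c/2>2c^2/(\theta^2\rho)$, where $\theta$ is the regularity constant in Assumption (A5) there. The block $[I,I]$ in that assumption forces $\theta\le\sqrt2$, so $\rho>2c$. Every constant choice satisfying Condition (a) therefore violates (9).

## VI. Conclusion

For smooth problems with regular local constraints and a feasible start, the PLDM does not need a penalty of the order of its slack weight. With a sufficiently damped slack step, the region is $M^\gamma(1+M/c)\lesssim\rho\lesssim c$, and it is sharp in order for even and unrestricted contact orders. The optimal constants, sharpness for other values of $p$, and parameters that vary between iterations remain open. We have not determined whether the nonconvergent orbits in Theorem 2 are bounded.

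## Appendix A: Proof of Propositions 1–3

### A. Proof of Proposition 1

Write $J=J(X^k)$, $g^j=h^j-h^{j-1}$, $\pi=\|u^k\|^2+\|u^{k+1}\|^2$, and
$$D=\frac c4\|u^{k+1}-u^k\|^2+2M\|v^{k+1}\|^2+\frac{b_0}2\|v^{k+1}-v^k\|^2.$$
The vector $\rho(h^k+g^k)=\hat\lambda^k-\hat\lambda^{k-1}$ has norm at most $2B\ell$. Subtracting consecutive instances of (4b) and (7) gives
$$e+\rho J^T(h^k+g^k)+\rho r^{k+1}+c(u^{k+1}-u^k)=0, \tag{10}$$
$$2Mv^{k+1}+\rho r^{k+1}+b_0(v^{k+1}-v^k)=0. \tag{11}$$
Here $e=\nabla F(X^k)-\nabla F(X^{k-1})+(J-J(X^{k-1}))^T\hat\lambda^{k-1}$, so $\|e\|\le C_B\ell\|u^k\|$.

Taylor expansion at $X^k$ gives $\|g^j-Ju^j\|\le\frac L2\|u^j\|^2$ for $j=k,k+1$. Since $\rho\pi\le2B^2\ell$ and $4L^2\rho\le c$,
$$\rho\|g^{k+1}-g^k\|^2\le\frac c2\|u^{k+1}-u^k\|^2+C_B\ell\pi. \tag{12}$$

*(i) Change of $K_k$.* Let $a=r^{k+1}-S^{k+1}$. Then $\nu^{k+1}-\nu^k=\rho(a+S^k)$ and $z^{k+1}-z^k=r^k-a$. Monotonicity of $N_{\mathcal C}$ gives
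$$\|a\|^2\le\langle a,r^k-S^k\rangle+\langle r^k,S^k\rangle\le\tfrac12\big(\|a\|^2+\|r^k\|^2+\|S^k\|^2\big).$$
Consequently,
$$2\langle r^{k+1},S^{k+1}\rangle\ge\|r^{k+1}\|^2+\|S^{k+1}\|^2-\|r^k\|^2-\|S^k\|^2.$$
We also have the identity
$$2\langle h^k+g^k,g^{k+1}\rangle=\|h^{k+1}\|^2-\|h^k\|^2+\|g^k\|^2-\|g^{k+1}-g^k\|^2.$$
Multiply (10) by $u^{k+1}$ and (11) by $v^{k+1}$, and add. Replacing $Ju^{k+1}$ by $g^{k+1}$ costs at most $LB\ell\pi$. Now use the last two displays, (12), and $2\langle x-x',x\rangle=\|x\|^2-\|x'\|^2+\|x-x'\|^2$. This yields
$$K_{k+1}-K_k\le-D+C_B\ell\pi. \tag{13}$$

*(ii) Dual steps.* By (11), $\rho^2\|r^{k+1}\|^2\le4(M+c)D$. By (10) and (H2),
$$\rho^2\|h^k+g^k\|^2\le C(M+c)D+C_B\ell^2\pi.$$
Since $h^{k+1}=(h^k+g^k)+(g^{k+1}-g^k)$, (12) and (6) give
$$\rho\big(\|h^{k+1}\|^2+\|r^{k+1}\|^2\big)\le C\tau D+C_B\ell\pi. \tag{14}$$

*(iii) Primal steps.* The $z$-step does not increase $\mathbb L$, and the $(X,Y)$-step does not increase its model. In the latter step, the terms of $\mathbb L$ involving $h$ change by $\langle\hat\lambda^k,g^{k+1}\rangle+\frac\rho2\|g^{k+1}\|^2$. So the change of $\mathbb L$ minus the change of the model is at most
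$$\tfrac12(L+LB\ell+\rho L^2-c)\|u^{k+1}\|^2+\big(M-\tfrac b2\big)\|v^{k+1}\|^2\le-\tfrac c4\|u^{k+1}\|^2.$$

The dual step increases $\mathbb L$ by the left side of (14). Combining these estimates with (13) and (6),
$$V_{k+1}-V_k\le-\Big(\frac c8-C_B(1+\omega)\ell\Big)\pi-(\omega-C\tau)D\le-\frac c{16}\pi-\frac\omega2D.$$
Finally, (14) and $c\le\omega M$ give
$$K_{k+1}\le c\|u^{k+1}\|^2+c\|v^{k+1}\|^2+\frac\rho2\big(\|h^{k+1}\|^2+\|r^{k+1}\|^2\big)\le2c\pi+\omega D.$$
The last two displays prove the claim. ∎

### B. Proof of Proposition 2

Put $R=\sqrt{MU_k}$. We have $K_k\le U_k/\omega$, $c/\omega\le M$ and $\omega\rho\ge\sqrt\kappa M$. Hence each of
$$M\|Y^k\|,\qquad (M+c)\|u^k\|,\qquad b_0\|v^k\|,\qquad (M+\rho)(\|h^k\|+\|r^k\|)$$
is at most $CR$. By (7), $\|\mu^k\|\le CR$. By (4b) and (H2), $\|\hat\lambda^{k-1}\|\le C(1+R)$. The same bound follows for $\lambda^k=\hat\lambda^{k-1}+\rho(h^k-h^{k-1})$. Therefore
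$$|\langle\lambda^k,h^k\rangle+\langle\mu^k,r^k\rangle|\le C(1+R)\sqrt{\frac{U_k}{\omega\rho}}\le C\kappa^{-1/4}\Big(\sqrt{\frac{U_k}M}+U_k\Big)\le\frac{U_k}2+\mathcal E.$$
The remaining terms of $G_k-U_k$ have a sum between $0$ and $K_k\le U_k/2$. This proves (a).

For (b), part (a) gives $R\le2\sqrt A\,\ell$. We have $d(X^k)\le\|r^k\|+\|Y^k\|$, $\|\hat\lambda^k\|\le\|\lambda^k\|+\rho\|h^k\|$, and
$$\|\nu^{k+1}\|=\rho\,d(X^k+Y^k+\mu^k/\rho)\le\|\mu^k\|+\rho\|r^k\|.$$
It remains to bound $u^{k+1}$. Equations (4b) and (4c) read
$$(c+\rho)u^{k+1}+\rho v^{k+1}=-a_1,\qquad \rho u^{k+1}+(b+\rho)v^{k+1}=-a_2,$$
where $a_1=\nabla F(X^k)+J(X^k)^T\hat\lambda^k+\nu^{k+1}$ and $a_2=2MY^k+\nu^{k+1}$. Eliminating $v^{k+1}$ gives $c\|u^{k+1}\|\le\|a_1\|+\|a_2\|\le C(1+R)$. ∎

### C. Proof of Proposition 3

Write $X=X^{k-1}$, $\lambda=\hat\lambda^{k-1}$, $z=z^k$, $\nu=\nu^k$, $n=\nu/(2M)$ and $\beta=\|\nu\|$. Put $\delta=(M\ell)^{-1/2}$, and note that
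$$\max\{1/M,\ (\rho c)^{-1/2}\}\le\delta\le\ell/M.$$
The last inequality is where $p\ge2$ is used.

Since $K_k\le C/c$, the quantities $c\|u^k\|$, $b_0\|v^k\|$ and $\rho\|S^k\|$ are at most $C$. Likewise, $\|u^k\|$, $\|r^k\|$ and $\|h^k\|$ are at most $C\delta$. Thus (4b) and (7) give
$$\|J(X)^T\lambda+\nu\|+\|2MY^k+\nu\|\le C,\qquad \|h(X)\|+\|X-z-n\|\le C\delta. \tag{15}$$
Also $\omega K_k\le C\mathcal E$ by (6). It therefore suffices to prove $\beta\le C\ell$.

Assume $\beta\ge\ell$. Then (H2) gives $\|\lambda\|\le C\beta$. All points used below are within $C\delta+1/\ell$ of $X$. Since iteration $k-1$ is $B$-good, they lie in $\mathcal R$ for large $\kappa$.

*(i) A nearby zero of $h$.* Let $\tilde X$ minimize $\|h(\cdot)\|+\|\cdot-X\|/(2L)$. Then $\|\tilde X-X\|\le2L\|h(X)\|\le C\delta$. If $h(\tilde X)\ne0$, the gradient of $\|h\|$ at $\tilde X$ would have norm at most $1/(2L)$, contrary to (H2). Hence $h(\tilde X)=0$. Moreover, $\|\lambda\|\delta\le B\kappa^{-1/4}\le1$, so (15) holds with $\tilde X$ in place of $X$.

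*(ii) This zero nearly minimizes $d$ locally.* Put $\varrho=(\ell\beta)^{-1/2}\le1/\ell$. Let $h(X')=0$ and $\|X'-\tilde X\|\le\varrho$. Then $\|J(\tilde X)(X'-\tilde X)\|\le L\varrho^2/2$, so
$$|\langle\nu,X'-\tilde X\rangle|\le C\varrho+C\beta\varrho^2\le C/\ell.$$
Since $n\in N_{\mathcal C}(z)$,
$$\begin{aligned}d(X')^2&\ge2\langle n,X'-z\rangle-\|n\|^2\\&=\|\tilde X-z\|^2-\|\tilde X-z-n\|^2+2\langle n,X'-\tilde X\rangle\\&\ge d(\tilde X)^2-C_3\delta^2,\end{aligned} \tag{16}$$
for some $C_3=C_3(L)>0$.

*(iii) Use of the contact order.* Among these $X'$, let $\bar X$ minimize
$$d(X')^2+2C_3\delta^2\varrho^{-2}\|X'-\tilde X\|^2.$$
By (16), $\|\bar X-\tilde X\|<\varrho$. The Lagrange multiplier rule, which is valid by (H2), gives $\bar\lambda$ with
$$\|\bar X-P(\bar X)+J(\bar X)^T\bar\lambda\|\le\frac{2C_3\delta^2}\varrho=\frac{2C_3}M\Big(\frac\beta\ell\Big)^{1/2}.$$
By (H3) and $2-1/p\ge3/2$, we get $d(\bar X)\le C(\ell/M)(\beta/\ell)^{1/3}$. Using (15) and (16) once more,
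$$\frac\beta{2M}=d(z+n)\le d(\tilde X)+C\delta\le d(\bar X)+C\delta\le C\frac\ell M\Big(\frac\beta\ell\Big)^{1/3}.$$
Hence $\beta\le C\ell$. ∎

## Appendix B: Proof of Propositions 4–6

Constants in this appendix depend only on $m$.

### A. Proof of Proposition 4

All coordinates are bounded by $2$ on $\mathcal D$, which gives (H1). For $(\alpha,\beta)\in\mathbb C\times\mathbb R$, the Jacobian $J_i$ of $h_i$ satisfies
$$\|J_i^T(\alpha,\beta)\|^2\ge|\alpha|^2+4(\beta-\xi\operatorname{Re}\alpha)^2,$$
which gives (H2).

We have $P(X)=(Z,Z)$, where $Z$ is $(X_1+X_2)/2$ clipped to $[-1,1]^5$. Let $\Lambda$ act on each copy as $\operatorname{diag}(\frac1{2m},\frac12,\frac12,1,1)$. If $h(X)=0$, then
$$J(X)\Lambda X=0,\qquad \langle X-P(X),\Lambda X\rangle\ge\frac{d(X)^2}{2m}. \tag{17}$$
The first relation is Euler's identity for the weighted homogeneous map $\Gamma$. The second follows from $\langle X_1+X_2-2Z,\Lambda Z\rangle\ge0$, which holds coordinatewise.

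*(i) Contact order.* Let $\sigma=1$, $h(X)=0$ and $d=d(X)\le1$. Then $\xi_1=\xi_2=0$ and $\|X_1-X_2\|\le2d$. Hence
$$|\Gamma(y_1)-\Gamma(y_2)|\le Cd,\qquad |\Gamma(y_1)+\Gamma(y_2)|=|w_1-w_2|\le2d.$$
So $|w_i|=t_i^{2m}+q_i^2\le Cd$ and $\|X\|\le Cd^{1/(2m)}$. Pairing $X-P(X)+J^T\lambda$ with $\Lambda X$ and using (17) proves (H3) with $p=2m$.

*(ii) Critical points.* Let $W$ solve (3), in either setting. Pairing the stationarity equation with $\Lambda X$ gives $2Md^2\le t_1+t_2\le2+2d$. Hence $d\le2/\sqrt M$.

The average $(w_1+w_2)/2=(\Gamma(y_1)-\Gamma(y_2))/2$ is then $O(M^{-1/2})$, so it is not clipped. Write $\lambda_i=(\alpha_i,\beta_i)$. The $w$-equations give
$$\alpha_1=\alpha_2=M(w_1-w_2),\qquad |\alpha_i|\le4\sqrt M,$$
and the $\xi$-equations give $\beta_i=0$. Subtracting the two agents' $(t,q)$-equations yields $2M\|y_1-y_2\|\le C\sqrt M\|y_1-y_2\|$. Thus $y_1=y_2=y$ and $\alpha_i=2M\Gamma(y)$.

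The remaining equations say that $(t,q)$ is stationary for
$$-t+M(\sigma^2t^{2m}+q^2)^2+M\operatorname{dist}\big((t,q),[-1,1]^2\big)^2.$$
The $q$-derivative has the sign of $q$, so $q=0$. The $t$-derivative is then strictly increasing, and it vanishes at $t_*$ provided $t_*<1$. Conversely, this point solves (3).

For $p=\infty$, we have $t_*=1/2$ and $\ell_*=\sqrt{2M}$. For $p=2m$, we have $t_*<1$ and $\ell_*=4(4m)^{-2m/(4m-1)}M^\gamma$. The stated bounds follow. ∎

### B. Proof of Proposition 5

Near $W^*$ nothing is clipped in (4a), so $P$ acts there as the linear averaging projector $\Pi$. We look for solutions $\zeta^k\,\delta W$ of the linearized iteration. Put
$$s=1-1/\zeta,\qquad a(s)=2M(1-s)+bs.$$
Then $|\zeta|>1$ corresponds to $0<|1-s|<1$. Let $J=J(X^*)$, and let $H$ be the Hessian of $F+\langle\lambda^*,h\rangle$ at $X^*$. The linearized equations are
$$\begin{gathered}s\,\delta\lambda=\rho J\delta X,\qquad \delta\mu=-a(s)\,\delta Y,\\ s\,\delta\mu=\rho(\delta X+\delta Y)-(1-s)\Pi\big(\rho(\delta X+\delta Y)+\delta\mu\big),\\ \Big((1-s)H+csI+\rho\frac{1-s^2}sJ^TJ\Big)\delta X+\delta\mu=0.\end{gathered}$$
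Eliminating $\delta Y$ gives $\delta\mu=k_+\delta X$ on the range of $\Pi$ and $\delta\mu=k_-\delta X$ on its kernel, where
$$k_+=\frac{\rho sa}{a+\rho s}=\rho s-\frac{\rho^2s^2}{a+\rho s},\qquad k_-=\frac{\rho a}{sa+\rho}.$$

Take $\delta y_1=\delta y_2$ and $\delta w_1=-\delta w_2$, so that the two agents' equations are equivalent. The matrix $H$ is diagonal, with entry $-\ell_*$ in $q$ and in $\xi$. The linearization of $\operatorname{Im}\Gamma$ is $\varsigma\,\delta q$, where $\varsigma^2=\ell_*/M$.

A perturbation of $\xi$ alone gives an eigenvector when
$$\chi(s):=-(1-s)\ell_*+cs+4\rho\frac{1-s^2}s+k_+(s)=0.$$
A perturbation of $(q,\operatorname{Im}w)$ gives one when the matrix
$$Q(s)=\begin{pmatrix}-(1-s)\ell_*+cs+k_+&0\\0&cs+k_-\end{pmatrix}+\rho\frac{1-s^2}s\begin{pmatrix}\varsigma^2&-\varsigma\\-\varsigma&1\end{pmatrix}$$
is singular. Assume that no eigenvalue has modulus above one. We may take $M\ge12\ell_*$.

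*(i) The interval $0<s<1$.* On $(0,1]$ we have $a>0$, $0<k_+\le\rho s$ and $0<k_-\le\rho/s$. The symmetric matrix $Q(1)$ is positive definite, and $Q$ is nonsingular on $(0,1)$. So $Q$ is positive definite there. Testing with $(1,\varsigma)$ gives
$$0<-\ell_*+(\ell_*+2c+\rho)s+\frac{\ell_*\rho}{Ms}.$$
Taking $s=\ell_*/\big(2(\ell_*+2c+\rho)\big)$, we obtain
$$4\rho(\ell_*+2c+\rho)>\ell_*M. \tag{18}$$

*(ii) The interval $1<s<2$.* We have $\chi(1)>0$. The affine function $a+\rho s$ is positive at $1$ and equals $2(b+\rho-M)$ at $2$. If it vanished in $(1,2]$, then $\chi$ would tend to $-\infty$ from the left at that point, and so would have a root in $(1,2)$. Thus $a+\rho s>0$ on $[1,2]$, and $0\le\chi(2)\le\ell_*+2c-4\rho$. Hence
$$b+\rho>M,\qquad 4\rho\le\ell_*+2c. \tag{19}$$

*(iii) Complex roots.* We claim that $b\ge2M$ implies $\rho>\ell_*/8$. Suppose that $b_0=b-2M\ge0$ and $\rho\le\ell_*/8$. Then $a=2M+b_0s$, and
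$$\Xi(s):=s(a+\rho s)\chi(s)=\big[(c+\ell_*-4\rho)s^2-\ell_*s+4\rho\big](a+\rho s)+\rho s^2a$$
is a cubic with positive leading coefficient and $\Xi(0)=8M\rho>0$. Its roots satisfy
$$\frac1{s_1}+\frac1{s_2}+\frac1{s_3}=-\frac{\Xi'(0)}{\Xi(0)}=\frac{\ell_*}{4\rho}-\frac{b_0+\rho}{2M}.$$
There is a negative root $s_3$ with $1/s_3\le-b_0/(2M)$. For $b_0>0$, this follows from $\Xi(-2M/b_0)<0$. For $b_0=0$, it follows from $\Xi(s)\to-\infty$ as $s\to-\infty$. Therefore
$$\frac1{s_1}+\frac1{s_2}\ge2-\frac\rho{2M}>1.$$
Some root thus has $\operatorname{Re}(1/s)>1/2$, which means $|1-s|<1$. At this root $a+\rho s\ne0$, because $\operatorname{Re}s>0$. Also $s\ne1$, because $\chi(1)>0$. This gives an unstable eigenvalue, and the claim follows.

Now (18) and (19) give $\frac54(\ell_*+2c)^2>\ell_*M\ge12\ell_*^2$, so $c\ge\ell_*$. Then (19) gives $\rho\le c$, and it gives $b>M/2$ in both variants. Next, (18) gives $\rho\ge\ell_*M/(16c)$.

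If $c\le2M$, then $1+M/c\le3M/c$, and the lower bound on $\rho$ follows. If $c>2M$, then $b\ge2M$ in both variants, and the bound follows from (iii). ∎

### C. Proof of Proposition 6

Passing from instability to a null set of initial states is a familiar argument [12]. Here the iteration is neither smooth nor invertible, so we give the details.

*(i) Reduced states.* At every point, the iteration agrees with one of finitely many polynomial maps $T_j$, indexed by the clipping pattern in (4a). In $T_j$, the projection is replaced by an affine map with values in the range of $\Pi$. Its linear part is an orthogonal projector $\Pi_j$.

Define the reduced state by
$$\hat W=(X,Y,\lambda,(I-\Pi)\mu)\quad\text{for the variant }b=c,\qquad \hat W=(X,\lambda,\mu)\quad\text{for the variant }b=2M.$$
An unclipped step depends on $\mu$ only through $(I-\Pi)\mu$. For $b=2M$, we have $Y^k=-\mu^k/(2M)$ when $k\ge1$. So in both variants, unclipped steps with $k\ge1$ take the form $\hat W^{k+1}=\hat T(\hat W^k)$ for a polynomial map $\hat T$. Both reductions remove only zero eigenvalues. Hence the derivative of $\hat T$ at $\hat W^*$ has an eigenvalue of modulus above one.

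*(ii) Orbits that stay near $\hat W^*$.* Split the reduced space as $E^u\oplus E^c$, according to eigenvalues of modulus above one and at most one. In suitable norms, the derivative expands $E^u$ by at least $\theta_1$ and $E^c$ by at most $\theta_2$, where $\theta_1>\theta_2>1$. On a small ball around $\hat W^*$, the nonlinear part of $\hat T$ has Lipschitz constant below $(\theta_1-\theta_2)/2$ in the maximum of these two norms.

Let $\mathcal S$ be the set of points whose orbits stay in this ball. Suppose the difference of two points of $\mathcal S$ had a larger $E^u$-component than $E^c$-component. This property would persist under $\hat T$, and the difference would grow geometrically, which is impossible. So $\mathcal S$ is a Lipschitz graph over a subset of $E^c$, and it is null.

*(iii) Pulling back.* A convergent orbit has limit $W^*$, so $\hat W^k\in\mathcal S$ for some $k\ge1$. Thus $W^0\in\Phi^{-1}(\mathcal S)$ for one of countably many polynomial maps $\Phi$. Each $\Phi$ is a finite composition of maps $T_j$ followed by the reduction. It suffices to show that each is a submersion almost everywhere.

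Fix $M$ and $\rho$. The coefficients of each $T_j$ are rational functions of $c$ with finite limits as $c\to\infty$. In the limit, $X^+=X$ and $\lambda^+=\lambda+\rho h(X)$. The other components are as follows.

- For $b=c$, we have $Y^+=Y$ and $(I-\Pi)\mu^+=(I-\Pi)(\mu+\rho(X+Y))$.
- For $b=2M$, restrict to the invariant subspace $Y=-\mu/(2M)$ and put $\varepsilon=\rho/(2M)$. Then $\partial\mu^+/\partial\mu=(I-\Pi_j+\varepsilon\Pi_j)/(1+\varepsilon)$, which is invertible.

In both cases, each limiting map acts on reduced states with an invertible block triangular derivative. Therefore some maximal minor of the derivative of $\Phi$ at $0$ is a rational function of $c$ with a nonzero limit. It vanishes for only finitely many $c$.

Let $\Sigma$ collect these values over all $\Phi$. For $c\notin\Sigma$, the chosen minor is a nonzero polynomial in $W^0$. So $\Phi$ is a submersion outside a null set, and $\Phi^{-1}(\mathcal S)$ is null. ∎
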